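\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vepsilon}{\boldsymbol{\epsilon}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\norm}[1]{\bigl|\!\bigl|\!\bigl|#1\bigr|\!\bigr|\!\bigr|}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Spectral norm of random tensors without covering numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Tomioka and Suzuki on the spectral
norm of a sub-Gaussian random tensor of order $K$. If the product of the
unit balls is shrunk towards a maximizer by the factor $1/(4K)$, the
tensor is at least half its norm on the whole shrunken copy. The
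relative volume of that copy is known exactly, and Fubini's theorem
finishes the proof. No net, packing estimate or moment computation is
needed. The hypothesis is unchanged and the constant is slightly better.
\end{abstract}

\section{Notation and main result}
Put $N=n_1+\cdots+n_K$. Let $B\subset\RR^N$ be the product of the closed
Euclidean unit balls of $\RR^{n_1},\ldots,\RR^{n_K}$, and let $\mu$ be
Lebesgue measure on $B$, normalized so that $\mu(B)=1$. For a tensor
$\tX\in\RR^{n_1\times\cdots\times n_K}$ and a point
$\vu=(\vu_1,\ldots,\vu_K)\in B$, write
\begin{align*}
 \tX(\vu)=\sum_{i_1,\ldots,i_K}X_{i_1\cdots i_K}u_{1i_1}\cdots u_{Ki_K},
 \qquad
 \norm{\tX}=\max_{\vu\in B}\tX(\vu)=\max_{\vu\in B}|\tX(\vu)|.
\end{align*}
The two maxima agree because $\vu_1$ may be replaced by $-\vu_1$.
Extending each $\vu_k$ to a unit vector does not decrease $|\tX(\vu)|$,
so $\norm{\tX}$ is the usual spectral norm.

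\begin{lemma}
\label{lem:volume}
Every tensor $\tX$ satisfies
\begin{align*}
 \mu\left\{\vu\in B:\ \tX(\vu)\geq\tfrac12\norm{\tX}\right\}\geq(4K)^{-N}.
\end{align*}
\end{lemma}
\begin{proof}
Choose $\vu^\ast\in B$ with $\tX(\vu^\ast)=\norm{\tX}$, and let
$r=1/(4K)$. The set $(1-r)\vu^\ast+rB$ lies in $B$ by convexity and has
measure $r^N$ by scaling. For $\vv\in B$, multilinearity gives
\begin{align*}
 \tX\bigl((1-r)\vu^\ast+r\vv\bigr)
 =\sum_{I\subseteq\{1,\ldots,K\}}r^{|I|}(1-r)^{K-|I|}\,\tX(\vw^I),
\end{align*}
where $\vw^I\in B$ has components $\vv_k$ for $k\in I$ and $\vu_k^\ast$
for $k\notin I$. This is a weighted average of numbers that are at least
$-\norm{\tX}$, in which $\tX(\vw^\emptyset)=\norm{\tX}$ has weight
$(1-r)^K\geq1-Kr=\frac34$. Hence it is at least
$\frac34\norm{\tX}-\frac14\norm{\tX}=\frac12\norm{\tX}$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\sigma>0$, and let $\tX$ be a random tensor such that
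\begin{align}
\label{eq:hyp}
 P\left(|\tX(\vu)|\geq t\right)\leq2e^{-t^2/(2\sigma^2)}
\end{align}
for all $t>0$ and all fixed unit vectors $\vu_1,\ldots,\vu_K$. For every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\label{eq:main}
 \norm{\tX}\leq\sqrt{8\sigma^2\bigl(N\log(4K)+\log(2/\delta)\bigr)}.
\end{align}
\end{theorem}
\begin{proof}
Shortening the vectors $\vu_k$ does not increase $|\tX(\vu)|$, so
\eqref{eq:hyp} holds for every $\vu\in B$. By Lemma~\ref{lem:volume} and
then Fubini's theorem,
\begin{align}
\label{eq:fubini}
\begin{split}
 (4K)^{-N}P\left(\norm{\tX}\geq t\right)
 &\leq\EE\,\mu\{\vu\in B:\ \tX(\vu)\geq t/2\}\\
 &=\int_BP\left(\tX(\vu)\geq t/2\right)d\mu(\vu).
\end{split}
\end{align}
The integral is at most $2e^{-t^2/(8\sigma^2)}$, which equals
$(4K)^{-N}\delta$ when $t$ is the right-hand side of \eqref{eq:main}.
\end{proof}

Theorem~1 of \citet{TomSuz14} is the same statement with $2K/\log(3/2)$
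in place of $4K$. Since $\log(3/2)<1/2$, it follows from
Theorem~\ref{thm:main} for all $K$, $n_1,\ldots,n_K$ and $\delta$. The
maximizer does not appear in \eqref{eq:fubini}, so it need not be chosen
measurably. Moreover, \eqref{eq:fubini} holds for any distribution of
$\tX$, and its proof is unchanged if $B$ is a product of unit balls of
arbitrary norms.

The proof of Tomioka and Suzuki, who credit a similar earlier bound to
\citet{NguDriTra10}, takes a net in each sphere and bounds its size by a
packing number. It then expands $\tX$ around a net point, absorbs the
error terms into the norm, and applies a union bound.
Lemma~\ref{lem:volume} retains their multilinear expansion, in the form
of a convex combination. A telescoping sum would shorten their error
estimate, but the proof would still rest on a covering number bound. The
standard one, $(1+2/\epsilon)^n$, is obtained by choosing a maximal
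separated set, checking that it is a net, and comparing disjoint small
balls with an enlarged ball \citep[Section~4.2]{Ver18}. Of that argument
we use only the fact that volume scales like $r^N$.

The closest earlier proof we know is that of
\citet[Theorem~3.6]{KozTon22}, for random Lipschitz functions on a
product of spheres. The averaging step \eqref{eq:fubini} appears there,
and the idea of integrating over a set of near-maximizers goes back at
least to \citet{SalZyg54}. Kozhasov and Tonelli-Cueto have to estimate
the volume of a geodesic ball, which takes a Jacobian computation and
several changes of variables. Their factor in place of $(4K)^N$ is
$e^{2N}K^{N-K}\prod_k(n_k-1)^{-1/2}$, which does not recover the
constant of Tomioka and Suzuki when $K$ is fixed and the dimensions are
large. Our contribution is to pass to solid balls and take a shrunken
copy of the whole domain as the set of near-maximizers, so that there is
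no volume left to estimate. The shrinking device itself is borrowed from
the analysis of universal portfolios by \citet{BluKal99}.

Nets can also be avoided by comparing the norm with high moments at
random unit vectors \citep{Bar02,DarMcK26}, by the PAC-Bayesian lemma
\citep{Ade25}, or, for $K\leq2$, by averaging the moment generating
function \citep{LiuPowChe25}. These methods can give sharper constants,
and we do not claim that those in \eqref{eq:main} are optimal. Starting
from \eqref{eq:hyp}, however, they require a passage from tails to
moments or exponential moments and back, which \eqref{eq:fubini} avoids.

For completeness, we now derive the applications given by Tomioka and
Suzuki, with the new constant. These deductions are essentially theirs.

\subsection{Implication for independent and sampled entries}
\begin{corollary}
\label{cor:entries}
Let the entries of $\tX$ be conditionally independent given a random
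variable $Z$, with
$\EE[e^{sX_{i_1\cdots i_K}}\mid Z]\leq e^{\sigma^2s^2/2}$ for all
$s\in\RR$. Then \eqref{eq:main} holds with probability at least
$1-\delta$.
\end{corollary}
\begin{proof}
For unit vectors $\vu_1,\ldots,\vu_K$, the squares of the coefficients
$u_{1i_1}\cdots u_{Ki_K}$ sum to one. Multiplying the bounds for the
entries and averaging over $Z$ gives
$\EE e^{s\tX(\vu)}\leq e^{\sigma^2s^2/2}$. Markov's inequality with
$s=\pm t/\sigma^2$ yields \eqref{eq:hyp}, so Theorem~\ref{thm:main}
applies.
\end{proof}

A constant $Z$ gives the case of independent entries. For sampling
without replacement, independent sub-Gaussian values are placed at
distinct random positions, chosen independently of the values, and all
other entries are zero. In that case take $Z$ to be the list of
positions.

\subsection{Implication for sub-Gaussian measurements}
\begin{corollary}
Let $\tX=\sum_{j=1}^M\epsilon_j\tW_j$, where the scalars $\epsilon_j$
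and all entries of the tensors $\tW_j$ are mutually independent. Suppose
that, for all $s\in\RR$, $\EE e^{s\epsilon_j}\leq e^{\sigma^2s^2/2}$ and
$\EE e^{sW}\leq e^{s^2/2}$ for every such entry $W$. Provided that
$M\geq2\log(2/\delta)$, the inequality
\begin{align*}
 \norm{\tX}\leq\sqrt{32M\sigma^2\bigl(N\log(4K)+\log(4/\delta)\bigr)}
\end{align*}
fails with probability at most $\delta$.
\end{corollary}
\begin{proof}
Condition on $\vepsilon=(\epsilon_1,\ldots,\epsilon_M)$ and apply
Corollary~\ref{cor:entries} with $\|\vepsilon\|$ and $\delta/2$ in place
of $\sigma$ and $\delta$; the case $\vepsilon=0$ is trivial. Outside an
event of probability at most $\delta/2$,
\begin{align*}
 \norm{\tX}^2\leq8\|\vepsilon\|^2\bigl(N\log(4K)+\log(4/\delta)\bigr).
\end{align*}
If $g$ is an independent standard normal variable, then
\begin{align*}
 \EE e^{3\epsilon_j^2/(8\sigma^2)}
 =\EE e^{\sqrt3\,g\epsilon_j/(2\sigma)}\leq\EE e^{3g^2/8}=2.
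\end{align*}
By Markov's inequality,
$P(\|\vepsilon\|^2>4M\sigma^2)\leq2^Me^{-3M/2}\leq e^{-M/2}\leq\delta/2$.
Adding the two failure probabilities completes the proof.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Aden-Ali(2025)]{Ade25}
I.~Aden-Ali.
\newblock On the injective norm of sums of random tensors and the moments
of Gaussian chaoses.
\newblock arXiv:2503.10580, 2025.

\bibitem[Barvinok(2002)]{Bar02}
A.~Barvinok.
\newblock Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on
orbits.
\newblock \emph{Foundations of Computational Mathematics}, 2:393--412,
2002.

\bibitem[Blum and Kalai(1999)]{BluKal99}
A.~Blum and A.~Kalai.
\newblock Universal portfolios with and without transaction costs.
\newblock \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Dartois and McKenna(2026)]{DarMcK26}
S.~Dartois and B.~McKenna.
\newblock A moment-based approach to the injective norm of random tensors.
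\newblock arXiv:2603.01342, 2026.

\bibitem[Kozhasov and Tonelli-Cueto(2022)]{KozTon22}
K.~Kozhasov and J.~Tonelli-Cueto.
\newblock Probabilistic bounds on best rank-one approximation ratio.
\newblock arXiv:2201.02191, 2022.

\bibitem[Liu et~al.(2025)Liu, Power, and Chen]{LiuPowChe25}
Z.~Liu, S.~Power, and Y.~Chen.
\newblock A new proof of sub-Gaussian norm concentration inequality.
\newblock arXiv:2503.14347, 2025.

\bibitem[Nguyen et~al.(2010)Nguyen, Drineas, and Tran]{NguDriTra10}
N.~H. Nguyen, P.~Drineas, and T.~D. Tran.
\newblock Tensor sparsification via a bound on the spectral norm of random
tensors.
\newblock arXiv:1005.4732, 2010.

\bibitem[Salem and Zygmund(1954)]{SalZyg54}
R.~Salem and A.~Zygmund.
\newblock Some properties of trigonometric series whose terms have random
signs.
\newblock \emph{Acta Mathematica}, 91:245--301, 1954.

\bibitem[Tomioka and Suzuki(2014)]{TomSuz14}
R.~Tomioka and T.~Suzuki.
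\newblock Spectral norm of random tensors.
\newblock arXiv:1407.1870, 2014.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin.
\newblock \emph{High-Dimensional Probability: An Introduction with
Applications in Data Science}.
\newblock Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
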